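# Distributed Multi-Robot Adversarial Patrolling: The Capacity of Large Teams with Public Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

A patrol protects a perimeter if it detects a full-knowledge adversary with probability bounded away from zero. Randomization lets identical robots protect up to twice the length that they can protect deterministically, but the known patrols make the whole team turn at the same instant. We determine what can be protected when signals travel at finite speed. The robots may have unlimited memory and a finite secret seed. The adversary sees all past moves and messages, has unlimited computing power, and may wait indefinitely.

For large teams of identical robots, the gain from randomization vanishes. For teams with different speeds it survives, and we find its size. Each robot is worth the penetration time multiplied by the *harmonic mean of its own speed and the top speed in the team*. This holds up to a factor $1\pm\varepsilon$ when the signal speed is a large enough constant, the team and the penetration time are large, and a fixed positive fraction of the robots have the top speed. A small fraction of fast robots can therefore nearly double the worth of all the others. We also treat open fences, unreliable links and finite missions.

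## 1. Introduction

In adversarial patrolling, $k$ robots move along a perimeter of $N$ segments. An adversary watches them and then picks a segment, which takes it $t$ time cycles to cross. With unit-speed robots, a deterministic patrol stops the adversary exactly when $N\le kt$. Agmon, Kaminka, and Kraus (2011) showed that random turns give a positive probability of detection up to $N\approx 2kt$. Their robots turn simultaneously, through central control, team-wide communication or a common pseudorandom seed. They left open distributed teams without reliable communication, and heterogeneous teams.

To see what is at stake, take the numbers of their opening example: one robot for every 25 segments, and $t=20$. Their guarantee is positive and does not depend on the number of robots. Now let news travel 25 segments per cycle, roughly from one robot to the next. Distant robots can no longer turn together on a fresh coin toss, but one might expect local agreement to be almost as good. We show that with 1400 or more robots, *every* patrol algorithm has guarantee zero.

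The reason is that a positive guarantee forces the robots to be willing to go anywhere. An adversary can therefore wait for a run of moves that draws robots out of an arc through one end. A synchronized team refills the arc through the other end. In a distributed team the two ends act independently, and eventually the arc is drained through both.

Our main result makes this quantitative, for robots of any integer speeds $u_1,\dots,u_k$ with maximum $w$. Let signals travel $c\ge w$ segments per cycle, and let the adversary overhear them. Define the *capacity* of the team as

$$C=t\sum_{i=1}^k\frac{2u_iw}{u_i+w}.$$

- **Above capacity.** If $N\ge(1+1/t)C+14ct$, then against every patrol the adversary almost surely finds attacks with arbitrarily small detection probability. A finite secret seed does not help (Theorem 4). For unit speeds, $N\ge kt+14ct$ suffices.
- **Below capacity.** Suppose that $N\le(1-\varepsilon)C$, a fraction $\gamma>0$ of the robots have speed $w$, and $k$ and $t$ are large. Then an explicit patrol has a positive guarantee. This guarantee and the signal speed it needs depend only on $\varepsilon,\gamma,w$ (Theorem 9).

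Thus raising the signal speed can buy a large team of identical robots only an additive gain, while adding a small fraction of faster robots buys a multiplicative one.

Section 2 reviews earlier work and Section 3 fixes the model. Section 4 proves both halves of the main result. Section 5 turns to fences, unreliable links and the adversary's waiting time. Section 6 lists what remains open.

## 2. Related Work

Agmon et al. (2011) optimize over synchronized first-order Markov patrols. Buermann and Zhang (2020) give closed formulas for the resulting detection probabilities, and Oshrat, Agmon, and Kraus (2020) study location-dependent policies on fences. Lin (2019) solves a perimeter game in which the attacker sees patrollers as they pass. Our upper bounds concern all history-dependent patrols that respect a limit on communication.

Deterministic patrolling with distinct speeds was introduced by Czyzowicz, Gąsieniec, Kosowski, and Kranakis (2011). Kawamura and Kobayashi (2014) and Kawamura and Soejima (2014) showed that mixed teams can do better than partitioning a fence.

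The closest work to ours is that of Haeupler, Kuhn, Martinsson, Petrova, and Pfister (2019). In our notation, they prove that a deterministically patrolled open fence has length at most $C/2$. They also show that one robot of speed $\Theta(\sqrt k)$ nearly doubles the worth of $k$ slow ones. The harmonic-mean expression, the accounting of one robot at a time behind a front of top speed, and the insight that fast robots help slow ones all appear in their paper. Our single probe (Lemma 2) is a randomized counterpart of their accounting. The argument for closed perimeters and the matching randomized patrol for every speed ratio are new.

In eternal distance-$t$ domination, centrally controlled guards answer an endless sequence of announced attacks. Cox, Meger, and Messinger (2021) show that an $n$-cycle needs $\lceil n/(2t+1)\rceil$ guards and an $n$-path needs $\lceil n/(t+1)\rceil$. The equal-speed case of our fence bound is essentially their path bound. Adler, Mickelin, Ramachandran, Sukhatme, and Karaman (2022) study centrally controlled defenders with different speeds.

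An adversary who sees all messages but no future coins is the full-information adversary of Ben-Or and Linial (1985). The independence of distant processors is a standard tool in the study of locality (Linial, 1992). In spirit, our impossibility result resembles that of Fan and Lynch (2006), where a requirement on neighboring clocks cannot be met independently of the size of the network.

## 3. Robot and Environment Model

### 3.1 The Environment

A *perimeter* has points $\mathbb Z_N$ and segments $[y,y+1]$. We call the increasing direction *right*. A *fence* has points $0,\dots,N$.

Distances are measured along the patrol path. Signals that cross the interior of a circle or a square only change the signal speed by a constant factor.

### 3.2 Patrolling Robotic Model

Robot $i$ has an integer speed $u_i\ge1$, and $w=\max_i u_i$. At each integer time $n$ it stands at a point $x_i(n)$ and takes an *action*. An action consists of a finite message and a move of at most $u_i$ segments, possibly none, in one direction. The robot *sweeps* the segments that it crosses. Robots may meet and pass each other, and the team chooses their initial positions.

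With unit speeds, this contains the basic model of Agmon et al. (2011), in which a turn takes one cycle. Identify a robot inside a segment with the endpoint that it faces. Going straight then sweeps the next segment, and turning sweeps the current one again.

The *history* $h_n$ consists of the initial positions and all actions before time $n$. A *patrol* assigns to each history a distribution over joint actions. We consider only histories of positive probability.

**Definition 1.** *Let $c\ge w$ be an integer. By time $n$, robot $i$ has* received *the action of robot $j$ at time $m<n$, with its author, time and place, if*
$$\operatorname{dist}(x_j(m),x_i(n))\le c(n-m).$$
*A patrol is* $c$-local *if the robots' actions are independent given the history, and each robot's distribution depends only on its identity, its position, the time, and what it has received.*

Since $c\ge w$, a robot remembers all that it has done and received. Private memory of old coins therefore adds nothing, by the equivalence of mixed and behavior strategies (Aumann, 1964).

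A *seeded* $c$-local patrol is a countable mixture of $c$-local patrols. Its index, the seed, is drawn at the start, known to all robots, and hidden from the adversary.

### 3.3 Adversarial Model

The adversary knows the patrol and sees the history. The *probability of penetration detection* $\mathsf{ppd}(y\mid h_n)$ is the probability, given $h_n$, that $[y,y+1]$ is swept between times $n$ and $n+t$.

**Definition 2.** *The* guarantee *of a patrol is $\inf_{h,y}\mathsf{ppd}(y\mid h)$. A history $h$ is* $v$-weak *if $\mathsf{ppd}(y\mid h)<v$ for some $y$. A patrol is* defeated *if, for every $v>0$, almost surely infinitely many of its histories are $v$-weak.*

A defeated patrol has guarantee zero, and the adversary is sure to get its opportunity.

It matters that messages are public. With private channels, a leader could stream random bits ahead of time and, after a start-up period, simulate central control.

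## 4. The Capacity of a Distributed Team

### 4.1 The Capacity Problem

**Capacity problem:** Given the speeds, $t$ and $c$, determine the lengths $N$ for which some $c$-local patrol has a positive guarantee.

The upper bound uses a rounded form of $C$. Put

$$\Delta_i=\Big\lfloor\frac{2u_it}{u_i+w}\Big\rfloor,\qquad \kappa_i=u_i(2t-\Delta_i)=u_i\Big\lceil\frac{2wt}{u_i+w}\Big\rceil,\qquad K=\sum_i\kappa_i .$$

Then

$$0\le\Delta_i\le t,\qquad w\Delta_i\le\kappa_i,\qquad kt\le C\le K\le(1+1/t)C. \tag{1}$$

For unit speeds, $K=C=kt$.

### 4.2 Defeating a Patrol Above Capacity

Put $D=7ct$. In this subsection the perimeter has length at least $2D$.

Given $h_n$, call an event *near* the point $y$ if it is determined by $h_n$ and the moves that start within distance $2wt$ of $y$ at times $n,\dots,n+t-1$.

**Lemma 1.** *In a $c$-local patrol, if $\operatorname{dist}(y,y')\ge D$, then an event near $y$ and an event near $y'$ are independent given $h_n$.*

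*Proof.* Generate the future from independent coins, one for each robot and time. Consider the cone
$$\Gamma=\{(x,m): n\le m<n+t,\ \operatorname{dist}(x,y)\le 2wt+c(n+t-m)\}.$$
A robot in $\Gamma$ at time $m>n$ was in $\Gamma$ at time $m-1$, because $w\le c$. In particular, it was within $3ct$ of $y$ at time $n$. By the triangle inequality, every action that it has received was taken before time $n$ or inside $\Gamma$.

By induction on $m$, the list of actions taken in $\Gamma$ is therefore a function of $h_n$ and the coins of the robots within $3ct$ of $y$ at time $n$. The corresponding set of robots for $y'$ is disjoint from this one. □

We next define a bookkeeping device, which has no influence on the robots. A right-pointing *probe* $(y,s)$ has an *anchor* $y$ and a starting time $s$. Its *front* at time $n\in[s,s+t]$ is the point $y+w(n-s)$.

The *candidates* of the probe are the robots that can sweep $[y,y+1]$ between times $s$ and $s+t$. These are the robots $i$ whose distance from that segment at time $s$ is less than $u_it$. They stay within $2wt$ of $y$ until time $s+t$, so we may describe them in linear coordinates around $y$. The probe *retires* candidate $i$ at time $n$ if

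$$s\le n\le s+\Delta_i\qquad\text{and}\qquad x_i(n)+u_it\le y+\kappa_i. \tag{2}$$

Left-pointing probes are the mirror images. At every time from $s$ on, the event that the probe retires some robot is near $y$.

**Lemma 2.** *Given $h_s$, the probe $(y,s)$ retires some robot with probability at least $\mathsf{ppd}(y\mid h_s)$.*

*Proof.* Suppose that robot $i$ sweeps $[y,y+1]$ between $s$ and $s+t$. It is a candidate, and $x_i(m)\le y$ for some $m\in[s,s+t]$. Let $n=\min\{m,s+\Delta_i\}$. Then $m-n\le t-\Delta_i$, so
$$x_i(n)\le y+u_i(t-\Delta_i)=y+\kappa_i-u_it.\qquad\square$$

Algorithm 1 runs two sequences of probes toward each other.

---
**Algorithm 1** Chase$(J)$

1. Start two inward-pointing probes at the ends of the arc $J$. Declare robot $i$ *active* if its distance from $J$ is less than $u_it$.
2. While some probe retires a robot $i$ at the current time, declare $i$ inactive. Replace that probe by one that starts now, with its anchor $\kappa_i$ further inward.
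3. If a probe has age $t$, stop. Otherwise let one cycle pass and return to line 2.
---

**Lemma 3.** *Fix a $c$-local patrol, a history $h$, and an arc $J$ whose complement has length at least $D$. Let $M$ be the set of robots declared active in line 1, and suppose that*
$$|J|\ge D+\sum_{i\in M}\kappa_i .$$
*Then for every $v\in(0,1)$, with probability at least $v^{|M|+2}$ given $h$, a $v$-weak history occurs within $|J|/2$ cycles.*

*Proof.* Run Chase$(J)$, and let $F\subseteq J$ be the arc between the two fronts. We first verify two invariants.

**a.** The part of $J$ between the anchors has length at least $D+\sum_{i\text{ active}}\kappa_i$.

**b.** Every inactive robot $i$ is at distance at least $u_it$ from $F$.

Both hold initially. By **a**, the anchors are at least $D$ apart in both directions around the perimeter, and $|F|\ge D-2wt\ge1$.

When a cycle passes, each end of $F$ moves inward by $w$ and each robot moves at most $w$. Both invariants are preserved.

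Now suppose that the right-pointing probe $(y,s)$ retires robot $i$ at time $n$. The other case is symmetric. At time $s$ the probe's segment lay in $F$, so by **b** all its candidates were active. The opposite probes have retired none of them since then, because candidates stay within $2wt$ of their anchor and $D>4wt$. So $i$ is still active, and line 2 preserves **a**.

The front jumps from $y+w(n-s)$ to $y+\kappa_i$. By (1) and (2) this jump is not backward, so **b** continues to hold for the robots that were already inactive. Robot $i$ lies in $[y-2wt,\ y+\kappa_i-u_it]$. It is at least $u_it$ behind the new front. Going the other way around, it is at least $D-2wt\ge u_it$ from the opposite front. This proves **b**.

Each replacement deactivates a robot, and each cycle shortens $F$ by $2w$. Hence the chase has a bounded number of steps and lasts at most $|J|/2$ cycles.

We turn to the probability. At a given step, let $m$ be the number of active robots. Let $A$ and $B$ be the events that the two current probes retire a robot, and let $\alpha,\beta$ be their probabilities given the current history. We claim that, from this step on, the chase meets a $v$-weak history with probability at least $v^m\alpha\beta$. We use backward induction.

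- If the current history is $v$-weak, the claim is trivial. Assume that it is not.
- If the chase stops now, then $\alpha\beta=0$.
- If a probe is replaced now, say the first, then $\alpha=1$. By Lemma 2 its successor has probability at least $v$. Induction gives the bound $v^{m-1}\cdot v\cdot\beta$.
- If a cycle passes, let $\alpha',\beta'$ be the new probabilities. Applying Lemma 1 at both times gives
$$\mathbb E[\alpha'\beta'\mid h_n]=\mathbb E[\Pr(A\cap B\mid h_{n+1})\mid h_n]=\Pr(A\cap B\mid h_n)=\alpha\beta ,$$
and the claim follows by averaging.

Finally, either $h$ is $v$-weak or the chase starts with $\alpha,\beta\ge v$. □

**Theorem 4.** *On a perimeter of length $N\ge K+14ct$, every $c$-local patrol is defeated, and so is every seeded $c$-local patrol.*

*Proof.* An arc of length $N-D$ satisfies the hypotheses of Lemma 3 after every history. So from every history, a $v$-weak history follows within $N$ cycles with probability at least $v^{k+2}$. Hence almost surely there are infinitely many.

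For seeds we use the merging theorem of Blackwell and Dubins (1962). It states that if $Q\ll P$ are laws of a sequence of countably valued variables, then $Q$-almost surely
$$\sup_E|Q(E\mid h_n)-P(E\mid h_n)|\to0 .$$
Let $P$ be the law of the seeded patrol, and let $Q$ be its law given a seed of positive probability. Then $Q\ll P$. By the first part, $\liminf_n\min_y\mathsf{ppd}(y\mid h_n)=0$ holds $Q$-almost surely when $\mathsf{ppd}$ is computed under $Q$. By merging, it also holds when $\mathsf{ppd}$ is computed under $P$. Averaging over the seed completes the proof. □

This solves the problem of Agmon et al. (2011) for large distributed teams.

**Corollary 5.** *Let $k\ge14ct$ unit-speed robots patrol a perimeter of length $kd$, where $d$ is an integer. The best guarantee of a $c$-local patrol, seeded or not, is $1$ if $d\le t$ and $0$ if $d>t$.*

*Proof.* If $d\le t$, space the robots evenly and let them walk right forever. If $d>t$, then $kd\ge kt+14ct$ and Theorem 4 applies. □

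### 4.3 A Patrol Algorithm Below Capacity

We divide the team into independent *squads*, each protecting its own arc. A squad has many *guards* of one speed $u$ and a few *escorts* of speed $w$. The guards are spread thinly, so a guard that moves may have to drag others with it. The escorts take over wherever a guard has been dragged too far from home. The main point is that nearly exhausted guards are always close together, so few escorts are needed.

We first work on the integer line, with central control and a time horizon $\theta$. Fix an integer $g\ge4$ and put

$$\lambda=\Big\lfloor\frac{2uw\theta}{u+w}\Big\rfloor,\qquad \sigma=2u\theta-\lambda,\qquad Z=g\lambda .$$

Then

$$u\theta\le\lambda\le w\theta,\qquad 0<\sigma\le\lambda,\qquad w\sigma\ge u\lambda. \tag{3}$$

The last inequality is the source of the harmonic mean.

For now there is a guard for every $i\in\mathbb Z$, at the point $x_i=i\lambda+z_i$. Write $z^+=\max\{z,0\}$ and $z^-=\max\{-z,0\}$. The displacements $(z_i)$ are *legal* if they satisfy three conditions.

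- **(L1)** $z_{i+1}-z_i\le\sigma$, that is, $x_{i+1}-x_i\le2u\theta$.
- **(L2)** $|z_i|\le Z$.
- **(L3)** If $0<i'-i\le g$, then both $z_i^-+z_{i'}^-$ and $z_i^++z_{i'}^+$ are at most $2Z-\sigma(i'-i)$.

Zero displacements are legal, and legality is invariant under reflection of the line.

Let $\phi(z)$ be $z$ moved toward $0$ by $\min\{u,|z|\}$. A *left pull* of guard $j$ is allowed when $z_j\ge-Z+u$. It replaces $z$ by

$$z_i'=\begin{cases}\phi(z_i)&i<j,\\ \min\{\phi(z_i),\ z_j-u+\sigma(i-j)\}&i\ge j.\end{cases}$$

Thus $z_j'=z_j-u$, and every other guard heads home unless it is dragged along. Right pulls are the mirror images.

**Lemma 6.** *A pull preserves legality and moves each guard at most $u$.*

*Proof.* Consider a left pull. By (L1), $z_j-u+\sigma(i-j)\ge z_i-u$ for $i\ge j$. Hence $z_i-u\le z_i'\le\phi(z_i)\le z_i+u$.

The map $\phi$ is nondecreasing and 1-Lipschitz, so $\phi(z_{i+1})\le\phi(z_i)+\sigma$. The second term of the minimum grows by exactly $\sigma$ per index. This gives (L1). Both terms are at least $-Z$ and the first is at most $Z$, which gives (L2).

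For (L3), positive parts do not increase. For negative parts there are three cases.

- One of $z'_i,z'_{i'}$ is nonnegative. The sum is then at most $Z$, and $Z\le2Z-\sigma g$.
- Both are negative, and one of them equals $\phi$ of its old value. Its negative part fell by $u$ and the other rose by at most $u$, so the sum did not increase.
- Both are negative and both equal the second term. Then $z'_{i'}=z'_i+\sigma(i'-i)$, so the sum is $2(z_i')^--\sigma(i'-i)\le 2Z-\sigma(i'-i)$. □

A *section* $S$ is a set of $g$ consecutive guards. Its *left post* is the point

$$e_S=\Big\lfloor\max_{i\in S}\Big(i\lambda-\frac wu\,(Z-z_i^-)\Big)\Big\rfloor-Z .$$

Its right post is defined by reflection.

**Lemma 7.** *A pull moves $e_S$ by at most $w$. If the displacements are legal and $j\in S$ has $z_j<-Z+u\theta$, then $|e_S-(j\lambda-Z)|\le w\theta$.*

*Proof.* A pull changes each $z_i^-$ by at most $u$. The maximum therefore changes by at most the integer $w$, and so does its floor.

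For the second claim, $Z-z_j^-<u\theta$, so the term $i=j$ lies in $[j\lambda-w\theta,\ j\lambda]$. For $i\ne j$, (L3) and (3) give
$$\frac wu(Z-z_i^-)\ge\frac wu\big(\sigma|i-j|-(Z-z_j^-)\big)\ge\lambda|i-j|-w\theta .$$
So every term is at most $j\lambda+w\theta$. □

Split $[e_S-2w\theta,\ e_S+2w\theta]$ into four *windows* of length $w\theta$, and put one escort in each. Do the same at the right post. During a pull, each escort keeps its offset from its post, which Lemma 7 permits. A *legal state* consists of legal displacements and one escort in each window.

Let $L=(g^2-2g-3)\lambda$. Only the $g^2$ guards with $-g-1\le i\le L/\lambda+g+1$ are real robots, and the rest are bookkeeping. The real guards form $g$ sections, which need $8g$ escorts in all.

Algorithm 2 sweeps a requested segment. For $j$ as in its first line, (L1) implies that $x_j-y\le u\theta$ or $y+1-x_{j-1}\le u\theta$.

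---
**Algorithm 2** Serve$(y)$

1. Let $j$ be the smallest index with $x_j>y$.
2. If $x_j-y>u\theta$, carry out the mirror image of lines 3–4 for guard $j-1$, and stop.
3. If $z_j\ge-Z+u\theta$, pull guard $j$ to the left $\theta$ times.
4. Otherwise keep all guards still. Take a window containing $[y,y+1]$ at the left post of the section of $j$, and let its escort sweep that segment.
---

**Lemma 8.** *From every legal state and for every $0\le y<L$,* Serve$(y)$ *makes a real robot sweep $[y,y+1]$ within $\theta$ cycles. The state is legal after every cycle.*

*Proof.* By symmetry assume that $x_j-y\le u\theta$. Then $0<x_j\le L+\lambda$, so guard $j$ is real by (L2).

In line 3, all $\theta$ pulls are allowed. They preserve legality and take guard $j$ from $x_j\ge y+1$ to $x_j-u\theta\le y$.

In line 4, we have $j\lambda-Z\le x_j<j\lambda-Z+u\theta$. The segment lies in $[x_j-u\theta,\ x_j]$, hence within $u\theta$ of $j\lambda-Z$. By Lemma 7 it lies within $2w\theta$ of the post, and so in one of the four windows. The windows stay still, and the escort can sweep the segment within $\theta$ cycles without leaving its window. □

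Since every intermediate state is legal, a call to Serve may be abandoned for another at any time. This lets us turn it into a patrol.

**Theorem 9.** *Let $g>16w$ be an integer. Suppose that $t\ge g^2$, $k\ge wg^3$, and at least $8k/g$ robots have speed $w$. If*
$$N\le(1-16w/g)\,C,$$
*then a perimeter or fence of length $N$ has a $wg^3$-local patrol with guarantee at least $1/(3wg^4)$.*

*Proof.* Take $\theta=g$, so that $L\le wg^3$, and let $\ell=\lfloor t/(\theta+2)\rfloor$.

*One squad.* Replace each robot's position by the nearest point of $[0,L]$. This increases no speed and preserves all sweeps inside $[0,L]$. Then stretch space and time by $\ell$. Each segment becomes a *block* of $\ell$ segments, and each cycle becomes a *round* of $\ell$ cycles.

At the start of each round, a leader draws and broadcasts the command for the next round. With probability $1/\theta$, the command is to abandon the current call and serve a uniformly random block. Otherwise it is to continue, standing still if no call is running. The squad occupies an arc of length $\ell L$, so signals of speed $wg^3\ge L$ arrive in time. Every member can therefore track the state.

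Consider any history $h_n$ and any block, and let $r=\lceil n/\ell\rceil$. The command drawn at time $r\ell$ and all later commands are independent of $h_n$. With probability
$$\frac1{\theta L}\Big(1-\frac1\theta\Big)^{\theta-1}\ge\frac1{3wg^4},$$
the first of them selects this block and the next $\theta-1$ let the call continue. By Lemma 8, the block is then swept by time $(r+1+\theta)\ell\le n+t$.

*The whole team.* Reserve $\lfloor8k/g\rfloor$ robots of speed $w$ as escorts. This is enough for the at most $k/g^2$ squads. Divide the other robots into groups of $g^2$ of equal speed, leaving fewer than $wg^2\le k/g$ over. At most $9k/g$ robots are not guards. Each contributes at most $wt$ to $C$, and $C\ge kt$. So the guards contribute at least $(1-9w/g)C$.

Write $\bar u=2uw/(u+w)\ge1$. We have
$$\ell\ge\frac tg\Big(1-\frac3g\Big),\qquad \lambda\ge g\bar u\Big(1-\frac1g\Big),\qquad g^2-2g-3\ge g^2\Big(1-\frac3g\Big).$$
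Hence a squad protects a length $\ell L\ge(1-7/g)\,g^2t\bar u$, where $g^2t\bar u$ is the contribution of its guards to $C$. The total length is at least $(1-7/g)(1-9w/g)C\ge N$. Lay the arcs end to end, shortening the last one needed by projection as above. □

The two bounds meet.

**Corollary 10.** *Fix $w$ and $\varepsilon,\gamma\in(0,1)$. There are $c_0$ and $v>0$ such that the following holds for each $c\ge c_0$, all sufficiently large $k$ and $t$, and every team in which at least $\gamma k$ robots have the top speed $w$.*

**a.** *A perimeter of length at most $(1-\varepsilon)C$ has a $c$-local patrol with guarantee at least $v$.*

**b.** *On a perimeter of length at least $(1+\varepsilon)C$, every $c$-local patrol, seeded or not, is defeated.*

*Proof.* For **a**, apply Theorem 9 with $g=\lceil\max\{16w/\varepsilon,\ 8/\gamma\}\rceil$. For **b**, apply Theorem 4, noting that $K+14ct\le(1+1/t+14c/k)C$ by (1). □

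### 4.4 Examples

For unit speeds, $C=kt$. Central control protects length $2kt$: place the robots $2t$ apart and move them all according to one fair coin per cycle. For large teams, finite signal speed therefore costs a factor of two asymptotically.

Now replace one robot in a hundred by a robot of speed 3. The team can sweep at most $1.02\,kt$ segments in $t$ cycles, which bounds every deterministic patrol. Its capacity, however, is
$$C=(0.99\cdot1.5+0.01\cdot3)\,kt=1.515\,kt .$$
In the regime of Corollary 10, a two percent increase in total speed lengthens the protected perimeter by about one half.

## 5. Accounting for Fences, Unreliable Links and Finite Missions

### 5.1 Patrolling Along Fences

An open fence cannot be refilled from behind, so one probe suffices and communication plays no role.

**Theorem 11.** *On a fence of length $N>K$, every patrol is defeated, even under central control.*

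*Proof.* After any history, run the chase with a single right-pointing probe anchored at $0$, with all robots active. As in Lemma 3, two invariants are maintained. The anchor $y$ satisfies $N-y>\sum_{i\text{ active}}\kappa_i$, and each inactive robot $i$ is at least $u_it$ to the left of the front. So the probe's segment always exists, and only active robots are retired. The chase lasts at most $(k+1)t$ cycles.

The backward induction now applies to $v^m\alpha$. It needs no independence, since $\alpha$ is a martingale between replacements. Thus a $v$-weak history occurs during the chase with probability at least $v^{k+1}$. This holds after every history, so almost surely there are infinitely many. □

Together with Theorem 9, this shows that Corollary 10 also holds for fences, with part **b** valid for all patrols.

### 5.2 Unreliable Links

We now remove the limit on signal speed and let links fail instead. In a *$q$-lossy* patrol, each segment is *down* at each time with probability $q>0$, independently of everything else. An action taken at time $n$ reaches, by time $n+1$, the robots joined to its author at time $n$ by an arc with no down segment. Robots choose their actions independently, using their own past and what has reached them. The history includes past outages.

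A signal may now circle the whole perimeter in one cycle. Still, the guarantee decays exponentially in $N-K$.

**Theorem 12.** *Let $v\in(0,1)$ and $b=\lceil q^{-1}\ln(8t^2/v)\rceil$. On a perimeter of length $N\ge K+6t(b+3w)$, every $q$-lossy patrol almost surely has infinitely many $v$-weak histories.*

*Proof.* Put $\eta=v/(4t)$ and $\rho=t(b+3w)$. After any history, run the chase on an arc of length $N-3\rho$. The invariants of Lemma 3 used only $D\ge7wt$, so they hold with $D=3\rho$.

Consider a cycle of the chase that begins at time $n$, and condition on $h_n$. Let $y$ be one anchor, $A$ the event that its probe retires a robot, and $\alpha=\Pr(A)$. Put
$$r_m=2wt+(n+t-m)(b+w),\qquad\text{so that } r_n=\rho.$$
Let $G$ be the event that, for each $m\in[n,n+t)$ and on each side of $y$, one of the $b$ segments between distances $r_m-b$ and $r_m$ is down at time $m$. Then $\Pr(G^c)\le2te^{-qb}\le\eta$.

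A robot within $r_{m+1}$ of $y$ at time $m+1$ was within $r_m-b$ at time $m$. On $G$, it heard in that cycle only from robots within $r_m$. By induction, $A\cap G$ depends only on *local* variables: the outages within $\rho$ of $y$, and the coins of the robots within $\rho$ of $y$ at time $n$.

Let $X$ be the probability of $A\cap G$ given the coins and outages of time $n$. It depends only on local variables, and
$$X\le\Pr(A\mid h_{n+1}),\qquad \mathbb EX\ge\alpha-\eta .$$
Every $[0,1]$-valued variable satisfies $\Pr(X\ge\mathbb EX-\eta)\ge\eta$. The local variables of the two anchors are disjoint. So with probability at least $\eta^2$, neither probe's probability of retiring a robot falls by more than $2\eta$ in this cycle.

The chase lasts at most $N/2$ cycles, so with probability at least $\eta^N$ this happens in all of them. The chase ends when some probe reaches age $t$ without retiring a robot, and its probability is then $0$. That probe must have started with probability at most $2\eta t<v$. By Lemma 2, the history at its start was $v$-weak. As this holds after every history, the theorem follows. □

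### 5.3 Finite Missions

Theorem 4 relies on a patient adversary. For identical robots we bound its wait independently of the team size, and show that an exponential dependence on $c$ cannot be avoided.

**Theorem 13.** *Let $k$ unit-speed robots patrol a perimeter of length $kd$, where $d>t$.*

**a.** *Put $\mu=9ct/(d-t)$, and let $k\ge2\mu$ and $v\in(0,1)$. In every unseeded $c$-local patrol, the expected time until a $v$-weak history is at most $\lceil\mu d\rceil\,v^{-\mu-4}$.*

**b.** *Let $d\le(2-\varepsilon)t$ with $\varepsilon>0$, and put $\theta=\lceil12/\varepsilon\rceil$. Suppose that $t\ge\theta^2$ and $k\ge c\ge2\theta^2$, and put $b=\lfloor c/(2\theta^2)\rfloor$. There is a $c$-local patrol in which, for every $T$, the probability that one of the first $T$ histories is $\frac1{60\theta}$-weak is at most $3kT\,2^{-b}$.*

*Proof.* **a.** After any history, averaging over rotations gives an arc $J$ of length $\lceil\mu d\rceil$ with $|M|\le(|J|+2t-1)/d\le\mu+2$. Then
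$$D+t|M|\le9ct+\mu t=\mu d\le|J|,$$
and the complement of $J$ has length at least $\mu d-1\ge D$. By Lemma 3, each period of $|J|$ cycles contains a $v$-weak history with conditional probability at least $v^{\mu+4}$.

**b.** Form squads of $\theta b$ robots, and put $L=2\theta b(\theta-2)\le c$. Robot $i$ of a squad, for $0\le i<\theta b$, stands at $(2i+1)\theta-2\theta b+z$. Here $z$ is a common offset, initially $0$. Project onto $[0,L]$, stretch by $\ell=\lfloor t/(\theta+2)\rfloor$, and broadcast commands as in Theorem 9. Fewer than $k/\theta$ robots are left over, so the squads cover a length of at least $2kt(1-6/\theta)\ge kd$.

With probability $p=1/(24\theta)$, a command starts a new *run*, in which $z$ moves for $\theta$ rounds in a uniformly random direction. When no run is in progress, $z$ moves one step toward $0$ per round, or stays at $0$.

If $|z|\le2\theta b$, every block is swept by a run in one of the two directions. So if this inequality holds when the first command not yet in the history takes effect, every segment of the squad's arc has
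$$\mathsf{ppd}\ge\tfrac p2(1-p)^{\theta-1}\ge\tfrac1{60\theta}.$$

Suppose instead that $|z|>2\theta b$ at that moment, and that $z$ was last zero $j$ rounds earlier. Then $j>2\theta b$, and runs were in progress in more than half of those rounds. So at least $j/(2\theta)$ of the last $2j$ commands started runs. By the Chernoff bound, this has probability at most $(4e\theta p)^{j/(2\theta)}\le2^{-j/(2\theta)}$. The sum over $j>2\theta b$ is at most $3\theta\,2^{-b}$. A union bound over $T$ times and at most $k/\theta$ squads completes the proof. □

## 6. Summary

We have determined, up to a factor $1\pm\varepsilon$ and under the conditions of Corollary 10, how long a perimeter a large distributed team can protect against a patient adversary who sees all its moves and messages. Identical robots gain asymptotically nothing from randomization. In a mixed team, each robot counts with the harmonic mean of its speed and the top speed. The same quantity governs open fences, even under central control.

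Several questions remain. We have not determined the best detection probability below capacity, and the constants in Theorem 9 are not optimized. Our patrols let robots stop and reverse freely, so larger turning costs need separate treatment. Theorem 4 says nothing about an adversary too weak computationally to learn a seed. Finally, the capacity of a centrally controlled team of mixed speeds on a closed perimeter is open.
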